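# The Price of One Score per Expert: A Sharp Depth Threshold for Sparse Mixtures of Prompt Experts

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse mixtures of prompt experts (SMoPE) serve a sequence of tasks with one shared prefix. Each attention head selects its top-$K$ experts from the mean of its $N$ queries, which saves a factor $N$ in score computation. We determine what this saving costs in expressive power. For token dimension $d$ and $m$ heads of dimension $d_h$, let $L=\lceil Nd/(m(d_h-1))\rceil$, a number slightly larger than $N$. We prove that, for almost every frozen pre-norm transformer, the least number of prompted blocks that makes SMoPE a universal approximator lies between $L$ and $L+3$. Below $L$, an explicit family of $T$-task problems holds accuracy to $1/T+o(1)$, even with unlimited prompt length and full fine-tuning. With $L+3$ blocks, one prompt solves any finite collection of distinguishable tasks without task identity. Aggregation is the cause of this threshold: five blocks suffice if three of them keep per-token scores. Four aggregated blocks also suffice for data of low intrinsic dimension.

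## 1 Introduction

Prompt-based continual learning adapts a frozen transformer through learned keys and values (Li & Liang, 2021). One approach stores a prompt for each task and must identify the task at test time (Wang et al., 2022; 2023a). Another shares one prompt among all tasks (Huang et al., 2024). Le et al. (2025) asked whether a shared prompt can match task-specific ones. Their method, SMoPE, treats the prompt as a sparse mixture of experts and averages the attention scores of each expert over the input tokens.

Le et al. support this aggregation with an estimation theorem: under an identifiability condition, the aggregated and unaggregated models have the same convergence rate. That theorem assumes that the data come from the model being fitted. It leaves open which predictors the aggregated model can represent.

> **(Q)** *When can one score-aggregated prompt, placed on a given frozen backbone, represent everything that task-specific models with known task identity can?*

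Two difficulties arise. First, the routers are adaptive and discontinuous, and they may have any number of experts. Counting parameters therefore gives no obstruction, and topological arguments give only weak ones. Second, a router sees only the current mean query. A positive result must use that one vector both to learn about the input and to remember what earlier blocks learned, without changing any backbone weight.

**Contributions.** **1.** We locate the depth threshold for universality within three blocks, for almost every backbone and every fixed $K$. **2.** We prove that accuracy can be held to chance below the threshold. The proof gives a general lower bound for models that adapt their weights to a few statistics of the input. **3.** We show that the threshold drops to a constant if three blocks are left unaggregated, or if the data have low intrinsic dimension.

## 2 Background and Related Work

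### 2.1 Continual Learning

In class-incremental learning, $T$ tasks have disjoint label sets, and the task of a test input is not revealed. Final average accuracy (FAA) is the mean of the $T$ task accuracies after training. We study the best accuracy that an architecture can represent, so our negative results apply to every training procedure.

### 2.2 Sparse Mixture of Prompt Experts

An input is a sequence $X=(x_1,\dots,x_N)$ of tokens in $\mathbb R^d$, with positional embeddings included. Normalization is the map
$$\nu(x)=x/\sqrt{1+\|x\|^2}.$$
After rescaling and absorbing the gain and shift into the following affine maps, this is RMSNorm. It is also LayerNorm in width $d+1$, where the all-ones direction is never read.

Head $h$ of block $l$ has affine query, key and value maps $q_{l,h},\kappa_{l,h},v_{l,h}:\mathbb R^d\to\mathbb R^{d_h}$ and an output matrix $W^O_{l,h}\in\mathbb R^{d\times d_h}$. The linear parts of the first two maps are $W^Q_{l,h}$ and $W^K_{l,h}$. We absorb the factor $d_h^{-1/2}$ into the queries. Dropping $l,h$, write $q_i=q(\nu(x_i))$, and similarly $\kappa_i,v_i$.

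A prompt gives each head finitely many experts $(p^K_j,p^V_j)\in\mathbb R^{d_h}\times\mathbb R^{d_h}$. This agrees with the usual prefix parametrization when the full key and value projections are invertible. Let $\bar q=N^{-1}\sum_iq_i$. Let $\mathcal K$ contain the $K$ indices with the largest scores $\langle\bar q,p^K_j\rangle$, with ties going to the smaller index. The SMoPE head returns
$$
\mathrm{head}_i=\frac{\sum_{i'}\exp\langle q_i,\kappa_{i'}\rangle\,v_{i'}+\sum_{j\in\mathcal K}\exp\langle\bar q,p^K_j\rangle\,p^V_j}{Z_i+\sum_{j\in\mathcal K}\exp\langle\bar q,p^K_j\rangle},
\qquad Z_i=\sum_{i'}\exp\langle q_i,\kappa_{i'}\rangle. \tag{1}
$$
An *unaggregated* head uses $q_i$ in place of $\bar q$, both for selection and in (1). A block performs
$$
x_i\leftarrow x_i+b_l+\sum_hW^O_{l,h}\,\mathrm{head}_{h,i},\qquad\text{then}\qquad x_i\leftarrow x_i+\mathrm{MLP}_l(\nu(x_i)).
$$
The MLPs have fixed size and use ReLU, GELU or SiLU. The first $M$ blocks are prompted, and any later blocks have no experts. The final feature $\Phi(X)$ is the normalized first token, and it feeds a linear classifier.

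Throughout, $K\ge1$ is fixed and
$$
r=m(d_h-1),\qquad L=\lceil Nd/r\rceil .
$$
We assume $md_h\ge d$ and $2\le r\le d-1$, as in standard multi-head architectures. In particular, $L>N$. *Almost every backbone* refers to Lebesgue measure on the matrices $W^Q,W^K,W^O$, with all other weights fixed arbitrarily.

### 2.3 Expressive Power of Prompts and of Pooling

Wang et al. (2023b) and Petrov et al. (2024) prove that prompting is universal on specially constructed backbones. The sequence-to-sequence construction of Petrov et al. has depth linear in $N$. Hsu & Lai (2026) prove universality for random frozen attention by emulating kernel regression. Meyer et al. (2025) bound the memorization capacity of bounded prompts. These works use per-token scores and do not give a matching depth threshold.

For Deep Sets, Wagstaff et al. (2022) bound the width of a single continuous pooling step from below. Adaptivity changes the picture. Krieg et al. (2024) recover a vector in $\mathbb R^k$ to any precision from $\lceil\log_2k\rceil+1$ adaptive continuous measurements, and Ullrich (2026) proves a logarithmic lower bound. Our linear lower bound uses the fact that a fixed architecture draws its measurements from one finite-dimensional o-minimal family.

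Our constructions borrow three ideas. Large prompt logits serve as a look-up table, as in Petrov et al. (2024). Tokens are labelled by a generic scalar and recovered from weighted moments, as in Prony's method and Wang et al. (2024). Proposition 3.7 uses the finite witness argument of Amir et al. (2023).

## 3 Main Results

### 3.1 The Depth Threshold

Attention sees order only through the positional embeddings, so we consider targets that are invariant under permutations of the embedded tokens. Write $\operatorname{dist}(X,X')=\min_\pi\max_i\|x_i-x'_{\pi(i)}\|$.

Call an input law $\mu$ *regular* if, almost surely, the tokens are distinct and no mean query of the first block is zero. For almost every backbone, every law with a density is regular, because these queries are nonconstant analytic functions of $X$.

**Definition 3.1.** A backbone is *universal with $M$ prompted blocks* if the following holds. For every regular $\mu$, every permutation-invariant Borel map $f$ into the unit sphere of $\mathbb R^d$, and every $\varepsilon>0$, some prompt satisfies $\mu(\|\Phi-f\|>\varepsilon)<\varepsilon$. Let $M^*$ be the least such $M$.

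**Theorem 3.2 (Depth threshold).** For almost every backbone with at least $L+3$ blocks,
$$
\left\lceil\frac{Nd}{m(d_h-1)}\right\rceil\le M^*\le\left\lceil\frac{Nd}{m(d_h-1)}\right\rceil+3 .
$$

The two inequalities follow from the next two theorems.

### 3.2 Chance Accuracy Below the Threshold

We call a function *tame* if it is definable in the o-minimal structure described in Appendix A. This includes analytic maps on a closed cube and finite networks built from the operations above.

**Theorem 3.3.** Let $X=\Gamma(z)$, where $\Gamma$ is tame and $z$ is uniform on $[0,1]^k$. For $T\ge2$, define
$$
Y_n(z)=\Big\lfloor n\min_{p\in\mathbb Z^k}\|nz-p\|^2\Big\rfloor \bmod T .
$$
Fix an architecture in which any $M$ blocks are prompted, with $Mr<k$. Then its prediction $\widehat Y$ satisfies
$$
\lim_{n\to\infty}\ \sup\ \Big|\,\mathbb P\big(\widehat Y(X)=Y_n(z)\big)-\frac1T\Big|=0 .
$$
The supremum is over all backbone weights, all linear classifiers, and all prompts of any length and norm. If every expert is active, the same conclusion holds whenever $Md<k$.

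The labels form thin concentric shells around the points of a fine lattice. The proof applies to any fixed tame architecture whose weights are chosen adaptively, by arbitrary Borel rules, from fewer than $k$ tame statistics of the input. It therefore also covers sequence-level routing among whole layers, and prompt pools that select a bounded prefix from one query vector.

### 3.3 Universality Above the Threshold

**Theorem 3.4.** The following holds for almost every backbone with at least $L+3$ blocks. Every regular $\mu$ has an open set $\mathcal U$ of full measure with this property. For each compact $\mathcal C\subset\mathcal U$ and each $\delta>0$, there are prompts for blocks $1,\dots,L+2$, and keys for block $L+3$ arranged in groups of $K$ copies, such that:

1. On each $X\in\mathcal C$, all heads of block $L+3$ select the same group $J(X)$.
2. If $X,X'\in\mathcal C$ and $J(X)=J(X')$, then $\operatorname{dist}(X,X')<\delta$.
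3. For any unit vectors $f_J$, there are values for block $L+3$ such that $\|\Phi(X)-f_{J(X)}\|<\delta$ on $\mathcal C$. The values of group $J$ depend only on $f_J$.

*Proof of Theorem 3.2.* By Lusin's theorem, $f$ is continuous on a compact $\mathcal C\subset\mathcal U$ of measure greater than $1-\varepsilon$. By invariance, $f$ is uniformly continuous on the finite union of the permuted copies of $\mathcal C$. Apply Theorem 3.4 with small $\delta$, and let $f_J$ be the value of $f$ at any point of $\mathcal C$ routed to $J$. This gives $M^*\le L+3$.

For the lower bound, let the tokens be independent and uniform on $N$ disjoint closed unit cubes. This law is regular, $k=Nd$, and $Y_n$ is a function of the unordered tokens. Take $T=2$ and encode the labels by opposite unit vectors. If $M<L$, then $Mr<Nd$, and Theorem 3.3 rules out approximation for large $n$. ∎

**Corollary 3.5 (Answer to Q).** Consider $T$ tasks whose uniform mixture is regular and whose class label is a permutation-invariant Borel function of the input. For almost every backbone and every $\varepsilon>0$:

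1. With $L+3$ prompted blocks, one shared prompt and a linear classifier have accuracy at least $1-\varepsilon$ on every task.
2. With fewer than $L$ prompted blocks, there are such tasks, solvable perfectly given task identity, on which every SMoPE model has FAA at most $1/T+\varepsilon$.

*Proof.* For part 1, assign distinct unit vectors to the finitely many classes. Approximate this target under the mixture with failure probability $\varepsilon/T$, and classify by the largest inner product. For part 2, take the law from the preceding proof and let task $t$ be this law conditioned on $Y_n=t$. Theorem 3.3, applied to constant predictors, gives $\mathbb P(Y_n=t)\to1/T$. Hence FAA and overall accuracy differ by $o(1)$. ∎

Two remarks put these results in context.

*(i) Learning without forgetting.* The routing in Theorem 3.4 does not depend on the labels. Suppose that all inputs lie in $\mathcal C$, that inputs of different classes are at least $\delta$ apart, and that class vectors are more than $2\delta$ apart. On each example, set $f_{J(X)}$ to its class vector. This changes only selected experts and stores no examples. By parts 2 and 3, every example seen so far remains correctly classified, in any task order.

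*(ii) Scale.* The dimensions of ViT-B/16 give $N=197$, $d=767$ and $r=756$. With a constant class token, we apply Theorem 3.3 with $k=196d$. The threshold then lies between 199 and 203 prompted blocks.

### 3.4 Two Ways to Avoid the Threshold

**Theorem 3.6.** If blocks 2, 3 and 4 are unaggregated and blocks 1 and 5 are aggregated, then almost every backbone is universal with five prompted blocks, for every $N$.

**Proposition 3.7.** Let $\mu$ be concentrated on $\Gamma([0,1]^k)$, with $\Gamma$ tame. Suppose the first MLP has one hidden layer of $d_{\rm ff}$ GELU units, and $2k<\min(r,d_{\rm ff})$. For almost every choice of all weights and biases, four aggregated blocks approximate every target of Definition 3.1 under $\mu$.

## 4 Discussion and Conclusion

For unrestricted data, the factor $N$ that aggregation saves in each block must be paid in depth, and no number of experts can replace that depth. Either a few unaggregated blocks or low intrinsic dimension removes the cost. The latter is consistent with the strong six-block results of Le et al. (2025).

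These are statements about representation. Our constructions use very long prompts with very large norms, the hard labelings oscillate rapidly, and we make no claim about gradient training. We leave open the exact additive constant in Theorem 3.2 and a matching upper bound for intrinsic dimensions between $r/2$ and $Nd$.

---

# Supplement

Appendix A proves Theorem 3.3, Appendix B proves Theorem 3.4, and Appendix C proves Theorem 3.6 and Proposition 3.7.

## A The Lower Bound

**Notation.** We write $|A|$ for Lebesgue measure. Cubes are closed and axis-parallel. *Tame* means definable in the Pfaffian closure of the real field with restricted analytic functions. This structure is o-minimal (Speissegger, 1999) and contains $\exp$ and $\operatorname{erf}$. A *tame family* is jointly tame in its argument and finitely many real parameters.

We use the following standard facts (van den Dries, 1998).

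- **(T1)** First-order definitions preserve tameness. Tame sets are Borel.
- **(T2)** In a tame family of subsets of $\mathbb R$, each member is a union of a uniformly bounded number of points and intervals.
- **(T3)** A tame set differs from its interior by a null set. A tame function on a cube is $C^2$ near every point outside a tame null set.
- **(T4)** If a tame set has fibers of dimension at most $b$ over a base of dimension at most $a$, then it and its projections have dimension at most $a+b$.

**Problem Setting.** Fix a tame family of functions $F_\theta:[0,1]^j\to\mathbb R$ and a tame family of sets $S_\theta\subset[0,1]^j$. An *$s$-query protocol* successively obtains $y_i=F_{\theta_i}(z)$ for $i\le s$, and accepts $z$ if $z\in S_{\theta_{s+1}}$. Each $\theta_i$ is an arbitrary Borel function of the earlier answers. Finitely many families can be merged into one by adding a selector parameter.

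Let $\chi:\mathbb R\to[-1,1]$ be Borel and periodic with mean zero, and put
$$\ell_n(z)=\chi\Big(n\min_{p\in\mathbb Z^k}\|nz-p\|^2\Big).$$

**Theorem A.1.** For any tame families $F,S$ on $[0,1]^k$, we have $\sup_E|\int_E\ell_n|\to0$, where $E$ ranges over the sets accepted by $(k-1)$-query protocols.

**Lemma A.2.** For each tame family of subsets of $[0,1]^j$ there is a constant $C$ such that, for every $\eta>0$, any member containing no cube of side $\eta$ has measure at most $C\eta$.

*Proof.* Let $A^0$ be the member. Let $A^a$ consist of the points $z$ for which the segment of length $\eta$ from $z$ in the $a$-th coordinate direction lies in $A^{a-1}$. These sets form tame families, with $\eta$ as a parameter. By (T2), each axis-parallel line meets them in at most $B$ points and intervals. Fubini's theorem gives $|A^{a-1}\setminus A^a|\le B\eta$. Finally, $A^j$ is empty. ∎

### A.1 Proof of Theorem A.1

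**Roadmap.** A *$j$-chart* is a map $\gamma:[0,1]^j\to[0,1]^k$ that has $z_1,\dots,z_j$ among its coordinate functions. We prove the following statement by induction on $j$.

> $(H_j)$ For every tame family of $j$-charts and all tame families $F,S$ on $[0,1]^j$, we have $\int_E\ell_n\circ\gamma\to0$ uniformly over the charts $\gamma$ and the sets $E$ accepted by $(j-1)$-query protocols.

The theorem is $(H_k)$ for the identity chart. Below, "boundedly many" refers to bounds that depend only on the families.

**Step 1 — Curves cannot follow the shells.** For $j=1$, the set $E$ consists of boundedly many points and intervals. By (T2) and (T3), we can subdivide it into boundedly many intervals, up to finitely many points, on which $\gamma$ is $C^2$ and every coordinate of $\gamma'$ and $\gamma''$ has constant sign. On each interval, $\int\|\gamma'\|_1\le k$.

Fix $\varepsilon>0$. Removing measure at most $\varepsilon$ leaves boundedly many intervals on which $\|\gamma'\|_1\le C_1$. On each of them, $\int\|\gamma''\|_1\le2kC_1$. A second removal of measure at most $\varepsilon$ leaves boundedly many intervals on which $\|\gamma''\|_1\le C_2$. The constants depend only on $\varepsilon$ and the families.

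The coordinates of $\gamma$ are monotone on these intervals. We can therefore split them into $O(n)$ subintervals, on each of which one lattice point $p$ is nearest to $n\gamma$. Put $\phi=n\|n\gamma-p\|^2$. A 1-chart satisfies $\|\gamma'\|\ge1$, so for $n\ge C_2$,
$$
\phi''=2n^3\|\gamma'\|^2+2n^2\langle n\gamma-p,\gamma''\rangle\ge2n^3-C_2n^2\ge n^3 .
$$
We now use van der Corput's argument. The set where $|\phi'|\le n^{3/2}$ has length at most $2n^{-3/2}$. On each of the at most two remaining intervals, $1/\phi'$ is monotone and bounded in modulus by $n^{-3/2}$. Since $\chi$ has a bounded primitive, integration by parts gives $\int\chi(\phi)=O(n^{-3/2})$.

Summing gives $|\int_E\ell_n\circ\gamma|\le2\varepsilon+O(n^{-1/2})$, which proves $(H_1)$.

**Step 2 — Decomposing the first query.** Let $j\ge2$, assume $(H_{j-1})$, and write $f=F_{\theta_1}$. Work on the open set of full measure where $f$ is $C^1$.

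On the interior of $\{\nabla f=0\}$, the function $f$ is locally constant. It takes countably many values there, hence boundedly many by (T2). Fix one such value and a slice $z_1=c$. The corresponding part of $E$ is accepted by a $(j-2)$-query protocol in the variables $z_2,\dots,z_j$. Also, $\gamma(c,\cdot)$ is a $(j-1)$-chart. By $(H_{j-1})$ and Fubini's theorem, this region contributes $o(1)$ uniformly.

Partition $\{\nabla f\ne0\}$ according to the first index $a$ that maximizes $|\partial_af|$, and take interiors. On each part, the map
$$\Psi(z)=(f(z),z_{-a})$$
is a local diffeomorphism, where $z_{-a}$ omits coordinate $a$. Its fibers are discrete, so their sizes are bounded by (T2). Partition again by the rank of $z_a$ within its fiber, and take interiors.

Up to a null set, we obtain boundedly many open pieces $V$, each from a tame family, on which $\Psi$ is a diffeomorphism onto its image. Fix one piece and define
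$$
\Omega_y=\{u:(y,u)\in\Psi(V)\},\qquad \pi_y(u)=\Psi^{-1}(y,u),\qquad w_y(u)=|\partial_af(\pi_y(u))|^{-1}.
$$
Let $W(y)=\int_{\Omega_y}w_y$. A change of variables gives $\int W=|V|\le1$.

**Step 3 — Conditional densities are mostly bounded.** Fix $\eta>0$. Let $H_y$ be the set of $u\in\Omega_y$ for which
$$\{u'\in\Omega_y:w_y(u')\ge w_y(u)\}$$
contains no cube of side $\eta$. By definition,
$$
w_y(u)\le\eta^{1-j}W(y)\qquad\text{for }u\in\Omega_y\setminus H_y. \tag{2}
$$
The set $H_y$ itself contains no cube of side $\eta$. Indeed, a minimizer of the continuous function $w_y$ on such a cube would not belong to $H_y$.

We claim that $H=\{z\in V:z_{-a}\in H_{f(z)}\}$ contains no cube of side $j\eta$. Suppose it contains one, with center $z^0$. On that cube, $\partial_af$ has constant sign, say positive, and $|\partial_bf|\le\partial_af$ for all $b$.

Let $\|u-z^0_{-a}\|_\infty\le\eta/2$. Then $f$ increases along the segment from $z^0$ to the point with $z_a=z^0_a+j\eta/2$ and $z_{-a}=u$. It decreases along the segment to the point with $z_a=z_a^0-j\eta/2$ and $z_{-a}=u$. Some point of the cube therefore has $z_{-a}=u$ and $f(z)=f(z^0)$. Thus $H_{f(z^0)}$ contains a cube of side $\eta$, a contradiction.

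The sets $H$ form a tame family with $\eta$ as a parameter. Lemma A.2 gives $|H|\le C\eta$, with $C$ independent of $\eta$.

**Step 4 — Induction on the level sets.** For $\lambda\ge0$, put
$$
E_{y,\lambda}=\{u\in\Omega_y\setminus H_y:\ w_y(u)>\lambda,\ \pi_y(u)\in E\}.
$$
Extend $\pi_y$ outside $\Omega_y$ by taking $z_{-a}=u$ and $z_a=0$. The maps $\gamma\circ\pi_y$ form a tame family of $(j-1)$-charts.

On $\pi_y(\Omega_y)$, the first answer is always $y$. Hence $E_{y,\lambda}$ is accepted by a $(j-2)$-query protocol for fixed tame families, whose parameters include $\theta_1,y,\lambda,\eta$. By $(H_{j-1})$, the integrals of $\ell_n\circ\gamma\circ\pi_y$ over these sets are uniformly bounded in modulus by some $\varepsilon_n\to0$.

A change of variables, the layer-cake formula and (2) now give
$$
\Big|\int_{(E\cap V)\setminus H}\ell_n\circ\gamma\Big|
=\Big|\int dy\int_0^{\eta^{1-j}W(y)}d\lambda\int_{E_{y,\lambda}}\ell_n\circ\gamma\circ\pi_y\Big|
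\le\eta^{1-j}\varepsilon_n .
$$
Each piece contributes at most $C\eta+\eta^{1-j}\varepsilon_n$. Letting $n\to\infty$ and then $\eta\to0$ proves $(H_j)$. ∎

### A.2 Proof of Theorem 3.3

Take as parameters the backbone weights, the classifier, and the keys and values of the experts selected so far. Their number is bounded independently of the prompt length. Each mean query, and the final prediction, is a tame function of $z$ and these parameters.

The top-$K$ set is unchanged when $\bar q$ is multiplied by a positive number. The ray of $\bar q$ can be encoded by $d_h-1$ tame numbers. If $\bar q\ne0$, let $a$ be its first coordinate of largest modulus, list the ratios $\bar q_b/|\bar q_a|$ for $b\ne a$, and add $3a\operatorname{sign}(\bar q_a)$ to the first ratio. If $\bar q=0$, list zeros.

Thus $r$ queries determine all selections in one block. Each set $\{\widehat Y=c\}$ is therefore accepted by a protocol with $Mr\le k-1$ queries. Apply Theorem A.1 with $\chi(s)=\mathbf 1\{\lfloor s\rfloor\equiv c \pmod T\}-1/T$, and sum over $c$.

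If all experts are active, query the $d$ coordinates of $N^{-1}\sum_i\nu(x_i)$ instead. They determine the two sums over experts in (1), and these sums serve as the parameters of each head. This uses $Md$ queries. ∎

## B The Upper Bound

**Notation.** For a unit vector $e$, let $P_e=I-ee^\top$. When $q_{l,h}(e)\ne0$, let $\Pi_{l,h}$ have as rows an orthonormal basis of $q_{l,h}(e)^\perp$, chosen as a Borel function of $q_{l,h}(e)$. Define
$$A_{l,h}=\Pi_{l,h}W^Q_{l,h}P_e\in\mathbb R^{(d_h-1)\times d}.$$
Stacking over the heads gives $A_l\in\mathbb R^{r\times d}$, with rows $\alpha_{l,1},\dots,\alpha_{l,r}$. Let $o_{l,h}$ be the first column of $W^O_{l,h}$.

Every expert below is listed in $K$ consecutive copies, so a head selects exactly one group. Prompt lengths can be equalized by appending further copies.

Our main tool concerns tokens far from the origin. For bounded $\xi$ and for $\lambda$ in a compact subset of $(0,\infty)$,
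$$
\nu(R\lambda e+\xi)=e+\frac{P_e\xi}{R\lambda}+O(R^{-2})\qquad(R\to\infty). \tag{3}
$$

**Lemma B.1.** Suppose the tokens entering a head are $x_i=R\lambda_ie+\xi_i$, with $\lambda_i,\xi_i$ as in (3), and $q(e)\ne0$. Fix finitely many points $\zeta_j\in\mathbb R^{d_h-1}$, and put
$$\zeta=A\Big(\frac1N\sum_i\frac{\xi_i}{\lambda_i}\Big).$$
There are keys for which the selected group $j$ minimizes $\|\zeta-\zeta_j\|^2$ up to $o(1)$. For any values of norm $O(R^2)$, the head returns $p^V_j+o(1)$ at every token. The errors are uniform. For an unaggregated head, the same holds at token $i$ with $\zeta=A\xi_i/\lambda_i$.

*Proof.* Put $q^*=q(e)/\|q(e)\|^2$ and
$$p^K_j=2R\,\Pi^\top\zeta_j+(R-\|\zeta_j\|^2)q^*.$$
By (3),
$$
\langle\bar q,p^K_j\rangle=R\langle\bar q,q^*\rangle+2\langle\zeta,\zeta_j\rangle-\|\zeta_j\|^2+O(1/R).
$$
The first term is common to all experts, which proves the claim about selection. That term equals $R+O(1)$, while the frozen scores and values are bounded. The selected group therefore receives all but $O(\exp(-R))$ of the attention. The unaggregated case is identical. ∎

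We also use a simpler device, which we call a *constant prompt*. Suppose $\bar q$ is bounded away from zero. Take as keys $\pm R$ times the coordinate vectors, and give all experts one value of norm $O(R)$. The selected score is $R\|\bar q\|_\infty$. The head then returns that value up to $o(1)$, and its output is continuous in the tokens.

### B.1 Generic Backbones

Set $e=o_{2,1}/\|o_{2,1}\|$. Blocks $3,\dots,L+2$ are the *reading blocks*, and we put $t_l=l-3$ for them. The last $N$ reading blocks are *late* and the others are *early*. Block 3 is early because $L>N$.

Let $\mathcal I$ consist of all pairs $(l,s)$ with $l$ a reading block and $1\le s\le r$, except the pairs $(l,1)$ with $l$ late. Let $\beta_h$ be the first row of $A_{L+3,h}$.

**Lemma B.2.** Almost every backbone satisfies the following conditions.

- **(G1)** In each block, $[W^O_{l,1},\dots,W^O_{l,m}]$ has rank $d$.
- **(G2)** The form $\langle W^Q_{2,1}u,W^K_{2,1}u\rangle$ is not a multiple of $\|u\|^2$.
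- **(G3)** For $3\le l\le L+3$, each $q_{l,h}(e)$ is nonzero and $A_l$ has rank $r$.
- **(G4)** If a polynomial $p:\mathbb R\to e^\perp$ of degree less than $N$ satisfies $\alpha_{l,s}p(t_l)=0$ for all $(l,s)\in\mathcal I$, then $p=0$.
- **(G5)** $\beta_{h'}o_{l,h}\ne0$ for all reading blocks $l$ and all heads $h,h'$.

*Proof.* Draw the matrices with independent standard Gaussian entries. Conditions (G1) and (G2) hold almost surely, as does $q_{l,h}(e)\ne0$. Condition on the output matrices and on the vectors $W^Q_{l,h}e$. The rows $\alpha_{l,s}$ are then independent standard Gaussian vectors in $e^\perp$. This gives (G3) and (G5).

Condition (G4) says that a matrix whose entries are linear in these rows has full column rank. It is enough to exhibit one choice of rows for which it holds. We have
$$|\mathcal I|=Lr-N\ge N(d-1).$$
List $\mathcal I$ block by block, and assign the vectors of an orthonormal basis of $e^\perp$ cyclically. Since $r\le d-1$, no vector repeats within a block. Each vector is therefore used in at least $N$ different blocks. Every coordinate of $p$ then has $N$ zeros, so $p=0$. ∎

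### B.2 Proof of Theorem 3.4

**Roadmap.** The first two blocks place the tokens at different large distances along $e$. By (3), the mean query then measures a weighted average of the tokens, and translation along $e$ changes the weights. Each reading block rounds one such average and adds the resulting digits to all tokens. The last block reads the digits and writes the answer.

**Step 1 — Choosing a direction.** In this step and the next, $q,\kappa,W^Q,W^K$ refer to head 1 of block 2. For a unit vector $u$, put
$$a=P_u(W^Q)^\top\kappa(u),\qquad a'=P_u(W^K)^\top q(u).$$
For $\xi\ne0$, the odd part of the function $u\mapsto\langle a,\xi\rangle$ is
$$\langle W^Ku,W^Q\xi\rangle-\langle u,\xi\rangle\langle W^Ku,W^Qu\rangle .$$
Suppose this vanishes on the sphere. Its first term then vanishes on $\xi^\perp$, so it is a multiple of $\langle u,\xi\rangle$. The quadratic form is consequently constant on the sphere, contrary to (G2).

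The vector $a+a'$ is the spherical gradient of $\langle q(u),\kappa(u)\rangle$. If $\langle a+a',e\rangle$ vanished identically, this function would be constant along all meridians through $e$, hence constant. Taking its even part again contradicts (G2).

A polynomial that is not identically zero on the sphere vanishes only on a null subset of it. By Fubini's theorem, we can fix $u$ such that $\langle a,e\rangle\ne0$, $\langle a+a',e\rangle\ne0$, and the numbers $\langle a,x_i\rangle$ are distinct $\mu$-almost surely.

Let $\mathcal U$ be the open set where these numbers are distinct and all mean queries of block 1 are nonzero. Fix a compact $\mathcal C\subset\mathcal U$. All estimates below are uniform on $\mathcal C$.

**Step 2 — Spreading the tokens.** Use constant prompts in block 1, with a large parameter $\rho$ in place of $R$. By (G1), we can choose their values so that the attention sublayer adds $\rho u-\mathrm{MLP}_1(u)+o(1)$. The tokens leaving block 1 are then $\rho u+x_i+o(1)$ as $\rho\to\infty$.

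In block 2, give each head one group with zero keys. Set all values to zero except in head 1, where $W^O_{2,1}p^V=Re$. For fixed $\rho$ and $R\to\infty$, the tokens leaving block 2 are
$$
Rg_ie+y_i+o(1),\qquad g_i=\frac{K}{Z_i+K}\in(0,1). \tag{4}
$$
Here $Z_i$ belongs to head 1. The vector $y_i$ is the sum of the incoming token, the bias $b_2$, the contributions of the frozen values, and $\mathrm{MLP}_2(e)$. Both $g_i$ and $y_i$ are continuous in $X$ and independent of $R$.

Let $\bar x=N^{-1}\sum_ix_i$. As $\rho\to\infty$, equation (3) gives
$$
y_i=\mathrm{const}+x_i+o(1),\qquad
\rho\log Z_i=\mathrm{const}+\langle a,x_i\rangle+\langle a',\bar x\rangle+o(1).
$$
The constants may depend on $\rho$, but not on $X$ or $i$.

The linear map
$$X\mapsto\big(\langle a,x_i\rangle+\langle a',\bar x\rangle,\ P_ex_i\big)_{i\le N}$$
commutes with permutations and is injective. Indeed, a vector in its kernel has $x_i=\tau_ie$. Averaging the first components gives $\bar\tau=0$, and then each $\tau_i=0$.

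We can therefore fix $\rho$ so large that the following hold on $\mathcal C$.

- **(P1)** The numbers $g_1,\dots,g_N$ are distinct.
- **(P2)** Two inputs with the same unordered collection $\{(g_i,P_ey_i)\}$ have distance less than $\delta$.

**Step 3 — The measurements determine the input.** Define
$$
c(t)=\frac1N\sum_i\frac1{g_i+t},\qquad y(t)=\frac1N\sum_i\frac{P_ey_i}{g_i+t}.
$$
Let $\Theta(X)$ list the numbers $c(t_l)$ for late $l$ and the numbers $\alpha_{l,s}y(t_l)$ for $(l,s)\in\mathcal I$.

We first show that the $N$ late values of $c$ determine the set $\{g_i\}$. Take two increasing lists $(g_i)$ and $(\tilde g_i)$, and put $D(s)=\#\{i:g_i\le s\}-\#\{i:\tilde g_i\le s\}$. Then
$$
N\big(c(t)-\tilde c(t)\big)=\int_0^1\frac{D(s)}{(s+t)^2}\,ds
=\int_0^\infty\lambda\exp(-\lambda t)\int_0^1\exp(-\lambda s)D(s)\,ds\,d\lambda .
$$
If $D(s)>0$, some index satisfies $g_i\le s<\tilde g_i$. If $D(s)<0$, some index satisfies $\tilde g_i\le s<g_i$. Along increasing points with alternating signs, these indices strictly increase. Hence $D$ has at most $N-1$ sign changes.

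Laguerre's rule of signs states that the Laplace transform of a piecewise continuous function, not almost everywhere zero, has no more real zeros in its open interval of absolute convergence than the function has sign changes (Pólya & Szegő, 1976, Part V). Applying it twice shows that $c-\tilde c$ has at most $N-1$ zeros in $[0,\infty)$ unless $D=0$. This proves the claim.

Now suppose $\Theta(X)=\Theta(\tilde X)$. After reordering, $g_i=\tilde g_i$. Therefore
$$y(t)-\tilde y(t)=\frac{p(t)}{\prod_i(g_i+t)}$$
for a polynomial $p$ of degree less than $N$ with values in $e^\perp$. Condition (G4) gives $p=0$. The poles are distinct by (P1), so comparing residues gives $P_ey_i=P_e\tilde y_i$. By (P2), $\operatorname{dist}(X,\tilde X)<\delta$.

By compactness, there is $\eta>0$ such that, on $\mathcal C$,
$$
\|\Theta(X)-\Theta(\tilde X)\|_\infty\le5\eta\quad\Longrightarrow\quad\operatorname{dist}(X,\tilde X)<\delta. \tag{5}
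$$
Compactness also shows that the early values $c(t_l)$ are uniformly continuous functions of the late ones.

**Step 4 — Choosing the digits.** Head $h$ of reading block $l$ will select a positive integer $j_{l,h}$ from a finite range. We call these integers digits. Choose $\omega_l$ with $A_l\omega_l=(1,0,\dots,0)^\top$, and put
$$
\sigma_l=\sum_{3\le l'<l}\sum_h\Lambda_{l',h}\,j_{l',h}\,o_{l',h},\qquad w_l=\sigma_l+S_l\omega_l .
$$
Let $C_*$ bound $\|A_ly(t_l)\|_\infty$ for all reading blocks, and also all $|\beta_hy_i|$, on $\mathcal C$. We choose the remaining constants block by block. None of them depends on $R$.

1. Let $C_l\ge1$ bound $\|A_l\sigma_l\|_\infty$ over all earlier digit strings.

2. For early $l$, set $S_l=0$. Once all early blocks are fixed, choose $\eta'\in(0,\eta]$ so that agreement of the late values of $c$ within $\eta'$ forces agreement of each early value $c(t_l)$ within $\eta/C_l$. For late $l$, choose $S_l>C_l$ with
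$$
\frac{4\eta+2C_*}{S_l-C_l}\le\min\Big(\eta',\frac{\eta}{C_l}\Big). \tag{6}
$$

3. For each head, choose a finite $\eta$-net $\{\zeta_{l,h,j}\}_j$ of the bounded set of vectors $A_{l,h}\big(y(t_l)+c(t_l)w_l\big)$. Here $X$ ranges over $\mathcal C$ and the earlier digits range over all their values. The net fixes the range of $j_{l,h}$.

4. Choose the $\Lambda_{l,h}$ successively so large that, for every $h'$, distinct digit strings give values of $\beta_{h'}\sigma_{l+1}$ more than $2C_*+4$ apart. This is possible by (G5): make each new coefficient exceed the total range of the earlier terms by more than $2C_*+4$.

For the last block, set $S_{L+3}=0$. Since $|tc(t)-1|\le1/t$ and $|t\beta_hy(t)|\le C_*$, we can choose $t=t_{L+3}$ so large that
$$
\big|t\beta_h\big(y(t)+c(t)\sigma_{L+3}\big)-\beta_h\sigma_{L+3}\big|\le C_*+1 \tag{7}
$$
for all inputs in $\mathcal C$, all heads and all digit strings.

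**Step 5 — Implementing the blocks.** We show by induction that, as $R\to\infty$, the tokens entering block $l\in\{3,\dots,L+3\}$ are
$$
R(g_i+t_l)e+y_i+w_l+o(1), \tag{8}
$$
where $w_l$ is formed from the digits actually selected. For $l=3$, this is (4).

In a reading block, apply Lemma B.1 with the points $\zeta_{l,h,j}$. For large $R$, the selected digit satisfies
$$
\big\|A_{l,h}\big(y(t_l)+c(t_l)w_l\big)-\zeta_{l,h,j_{l,h}}\big\|\le2\eta. \tag{9}
$$
Give group $j$ the value $(\Lambda_{l,h}j,0,\dots,0)^\top+\bar v_{l,h}$. By (G1), the offsets can be chosen of norm $O(R)$ with
$$
\sum_hW^O_{l,h}\bar v_{l,h}=R(t_{l+1}-t_l)e+S_{l+1}\omega_{l+1}-S_l\omega_l-b_l-\mathrm{MLP}_l(e).
$$
The MLP then adds $\mathrm{MLP}_l(e)+o(1)$, which proves (8) for $l+1$.

In block $L+3$, use one group for each complete digit string $J$. In head $h$, apply Lemma B.1 with the points
$$\big(\beta_h\sigma_{L+3}(J)/t_{L+3},\,0,\dots,0\big).$$
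By (7) and the separation of the digit strings, every head selects the true string $J(X)$ for large $R$. This is part 1 of the theorem.

Using a fixed right inverse from (G1), choose values with $\sum_hW^O_{L+3,h}p^V_{J,h}=R^2f_J$. Every token becomes $R^2f_{J(X)}+O(R)$. Later frozen blocks add only $O(1)$, because their inputs are normalized. Hence $\Phi(X)=f_{J(X)}+O(1/R)$, uniformly over the unit vectors $f_J$. This is part 3.

**Step 6 — Equal digits imply nearby inputs.** Suppose $J(X)=J(\tilde X)$, and write $\Delta$ for differences between the two inputs. They have the same vectors $w_l$, so (9) gives
$$
\big|\alpha_{l,s}\Delta y(t_l)+\Delta c(t_l)\,\alpha_{l,s}w_l\big|\le4\eta \tag{10}
$$
for every reading block $l$ and every $s$.

For late $l$ and $s=1$, we have $|\alpha_{l,1}w_l|\ge S_l-C_l$. Thus (6) and (10) give $|\Delta c(t_l)|\le\min(\eta',\eta/C_l)$. By the choice of $\eta'$, the bound $|\Delta c(t_l)|\le\eta/C_l$ holds for early blocks too.

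For $(l,s)\in\mathcal I$, we have $|\alpha_{l,s}w_l|\le C_l$. Equation (10) then gives $|\alpha_{l,s}\Delta y(t_l)|\le5\eta$. Now (5) proves part 2. ∎

## C Constant-Depth Constructions

In both proofs, we make the last prompted block identify the input to within $\delta$ on a compact set of nearly full measure. That block writes $R^2f_J$ as in Step 5, and the Lusin argument of Section 3.3 completes the proof. All scale factors $\lambda_i$ in Lemma B.1 equal 1. Constant contributions from biases and MLPs are cancelled through the value offsets, using (G1).

### C.1 Proof of Theorem 3.6

Fix orthonormal vectors $e,e'$. Form $A_2$ at $e$, and form $A_3,A_4,A_5$ at $e'$.

The stacked matrix of $A_2$ and $A_3$ is injective for almost every backbone. As in Lemma B.2, one example suffices. Use $e'$ as a row of $A_2$ and $e$ as a row of $A_3$. Distribute a basis of $\{e,e'\}^\perp$ among the remaining rows, which is possible because $2r\ge md_h\ge d$. Also, almost surely, the first rows of $A_{4,1}$ and of all $A_{5,h}$ are nonzero on every $o_{l,h'}$.

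Constant prompts in block 1 move the tokens to $Re+x_i+o(1)$. In block 2, each token selects digits that round $A_2x_i$. The block adds these digits to that token as in Step 4, and also adds $R(e'-e)$.

In block 3, each token rounds $A_3$ applied to the sum of $x_i$ and its stored digit vector, and stores the new digits. With sufficiently fine nets, injectivity shows that the resulting string $J_i$ determines $x_i$ to within $\delta$.

Choose the digit multipliers large enough that head 1 of block 4 recovers $J_i$ from the first row of $A_{4,1}$. Let $\iota$ number the possible strings by distinct positive integers. Block 4 adds $\Lambda^{\iota(J_i)}o_{4,1}$ to token $i$, where $\Lambda>N$ is an integer.

Let $\beta_h$ be the first row of $A_{5,h}$. The first coordinate seen by the aggregated head $h$ of block 5 is
$$
\frac{\beta_ho_{4,1}}N\sum_i\Lambda^{\iota(J_i)}+O(1).
$$
For $R$ sufficiently large, the bound on the error is independent of $\Lambda$. Distinct multisets of strings give sums that differ by at least $\Lambda$. Taking $\Lambda$ large and then $R$ large, Lemma B.1 lets every head identify the multiset $\{J_i\}$. This determines $X$ to within $\delta$. ∎

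### C.2 Proof of Proposition 3.7

Fix a unit vector $e$. For almost every backbone, the matrix $A_3$ formed at $e$ has rank $r$. Put
$$\psi(x)=x+\mathrm{MLP}_1(\nu(x)),\qquad \Theta(X)=A_3\Big(\frac1N\sum_i\psi(x_i)\Big).$$
Take two inputs with different token multisets. The function
$$
(w,b)\mapsto\sum_i\mathrm{GELU}(\langle w,\nu(x_i)\rangle+b)-\sum_i\mathrm{GELU}(\langle w,\nu(\tilde x_i)\rangle+b)
$$
is analytic. It is not identically zero, because $\nu$ is injective and the ridge functions of a continuous nonpolynomial activation span a dense subspace of the continuous functions on any compact set (Leshno et al., 1993).

The MLP parameters for which all hidden-unit means agree therefore have codimension at least $d_{\rm ff}$. When those means differ, the equation $\Theta(X)=\Theta(\tilde X)$ imposes $r$ independent affine conditions on the output matrix of the MLP. So the bad parameters for each pair have codimension greater than $2k$.

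The pairs form a tame set of dimension at most $2k$. By (T4), the union of the bad parameter sets is null. For almost every MLP, $\Theta$ thus determines the token multiset on $\Gamma([0,1]^k)$.

By Fubini's theorem, for almost every choice of query biases, the mean queries of block 1 at $(x_i)$ and of block 2 at $(\psi(x_i))$ are nonzero $\mu$-almost surely. Work on a compact subset of $\Gamma([0,1]^k)$ where this holds.

Constant prompts in block 1 cancel its attention sublayer, leaving $\psi(x_i)+o(1)$. Constant prompts in block 2 move the tokens to $Re+\psi(x_i)+o(1)$. Block 3 rounds $\Theta(X)$ and stores the digits. Block 4 recovers them, using the analogue of (G5). By compactness, sufficiently fine rounding determines $X$ to within $\delta$. ∎
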